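# Minimax rates for mark-specific treatment effects when censoring hides the marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous mark is revealed only when the failure is observed. We determine the minimax sup-norm rate for the treatment effect on the mark-specific restricted mean failure time, for every independent censoring law and every continuous failure time law with mass before the horizon. The mark-specific means are assumed Hölder smooth and the mark densities bounded above and below. The rate depends on censoring after the horizon. Without further assumptions, the usual nonparametric rate is attainable if and only if the inverse censoring weights are bounded. For exponential failure and censoring times and smoothness two, 40% censoring changes the rate from $(\log n/n)^{2/5}$ to $n^{-6/17}$. Given the smoothness, one data-driven estimator attains the rate for all these laws, and the same rate is the detection boundary for heterogeneous effects. We also find the rate when the dependence between mark and failure time is bounded, and when the mark density is smoother than the means and follow-up reaches the horizon.

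*Keywords:* Kaplan–Meier integral; Lower bound; Positivity; Restricted mean; Survival data.

## 1 Introduction

A prevention trial may ask for which kinds of event a treatment works, as well as whether it works on average. The kind of event is often recorded as a continuous mark, such as the neutralization sensitivity of the infecting virus in the Antibody Mediated Prevention (AMP) trials. Unlike a baseline covariate, a mark is seen only when the failure is seen.

### 1.1 Motivation and contributions

Let $A\in\{0,1\}$ be a randomized treatment, $T$ the failure time, $V\in[0,1]$ its mark, and $S_a$ the censoring survival function in arm $a$. Qu, Lv and Sun (2026) defined a mark-specific treatment effect and estimated it by kernel smoothing with inverse censoring weights. They obtained the uniform rate $(\log n/n)^{2/5}$ and proposed tests for global and heterogeneous effects.

Their positivity condition requires $S_a(T)$ to be bounded away from zero. It fails for exponential failure and censoring times, and whenever some subjects outlive the study. The customary remedy is to replace $T$ by $T\wedge L$, for a horizon $L$ with $S_a(L)>0$. This raises a question:

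*How far can positivity be relaxed, and how accurately can a mark-specific effect be estimated when it fails?*

We study
$$\tau(v)=\tau_1(v)-\tau_0(v),\qquad \tau_a(v)=\mathbb E(T\wedge L\mid A=a,V=v),$$
which is the estimand of Qu et al. when $T\le L$. If $f_a$ is the mark density in arm $a$, then
$$\tau_a(v)=L-\frac{m_a(v)}{f_a(v)},\qquad m_a(v)=f_a(v)\,\mathbb E\{(L-T)^+\mid A=a,V=v\}.\tag{1}$$
The numerator involves only failures before $L$. The denominator counts all subjects with mark $v$, including those who fail much later. Hence restricting the horizon does not remove the need for long follow-up. We quantify this need in three steps.

First, we prove matching lower and upper bounds for arbitrary independent censoring, under the conditions of Section 2.1. Suppose the mark density is assumed no smoother than $\tau_a$. Then the positivity condition of Qu et al. is necessary and sufficient for the usual rate, whatever the horizon. If the conditional density of $V$ given $T$ is also assumed bounded, the exact condition becomes $\mathbb E\{1/S_a(T)\mid A=a\}<\infty$.

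Second, for the model without that bound and with known smoothness, we give a bandwidth rule based only on the Kaplan–Meier weights. It is rate optimal for all the failure and censoring laws we consider.

Third, the same rate governs the test of a constant effect. It also governs the test of no effect when the marginal restricted means agree. If treatment leaves the mark distribution unchanged and $S_a(L)>0$, the latter test recovers the usual rate with no follow-up after $L$.

### 1.2 Related works

Kaplan–Meier weights for joint distributions go back to Stute (1993) and, for marks, to Huang and Louis (1998). The role of $\mathbb E\{1/S_a(T)\}$ in the convergence of the Kaplan–Meier estimator on the whole line is classical (Chen and Lo, 1997). Stone (1982) found the sup-norm rate for uncensored regression. Efromovich (2011) obtained the usual regression rates with predictors missing at random.

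Vanishing observation probabilities have been studied as weak overlap and degenerate design (Gaïffas, 2005; Khan and Tamer, 2010; Mou et al., 2023). The closest result is that of Dorn (2025). When the propensity score is below $x$ with probability of order $x^{1/\kappa}$, he obtains the exponent $\beta/(2\beta+1+\kappa)$ for a univariate $\beta$-smooth regression. The observation that weak overlap can remove the logarithm from a uniform rate is also his. His exponent reappears in one regime of Corollary 2.

In our problem the regressor itself is missing, with a probability determined by the failure time. This produces a second regime and a dependence on the smoothness of the mark density. Our formula also requires no polynomial tail assumption.

The lower bound uses the standard mixture method (Tsybakov, 2009), with a perturbation chosen in the spirit of Donoho and Liu (1991). The upper bound starts from a martingale representation of the kind used by Gill (1980) and Akritas (2000).

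### 1.3 Organization of the article

Section 2 gives the estimator, the minimax rate and the bandwidth rule. Section 3 treats testing, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Main results

### 2.1 Model and estimation

We observe $n\ge2$ independent copies of $(A,Y,\Delta,\Delta V)$, where $C$ is the censoring time, $Y=T\wedge C$ and $\Delta=\mathbf 1(T\le C)$. Write $\pi_a=\mathbb P(A=a)\in(0,1)$ and $S_a(t)=\mathbb P(C\ge t\mid A=a)$. Let $F_a$ be the distribution function of the finite time $T$ in arm $a$, and let $\bar F_a=1-F_a$.

Under the ignorability, no-interference and consistency conditions of Qu et al., $\tau_a(v)=\mathbb E\{T(a,v)\wedge L\}$ for the potential failure time $T(a,v)$. These conditions do not restrict the law of $(A,T,V)$. Indeed, one may define $T(a,v)$ as a conditional quantile of $T$ given $A=a,V=v$ at an independent uniform level. We therefore work directly with that law.

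For $s>0$ and $k=\lceil s\rceil-1$, let $\|g\|_s$ be $\max_{j\le k}\|g^{(j)}\|_\infty$ plus the Hölder seminorm of $g^{(k)}$ of order $s-k$ on $[0,1]$. Put $\|g\|_0=\|g\|_\infty$. Fix $\beta>0$, $\gamma\ge0$, $B>\max(1,L)$ and $M\in[2,\infty]$. The following conditions refer to both arms.

**Condition 1** (Sampling). Given $A=a$, $C$ is independent of $(T,V)$. The function $F_a$ is continuous, and $F_a(0)=0<F_a(L)$.

**Condition 2** (Smoothness). We have $\|\tau_a\|_\beta\le B$, $\|f_a\|_\gamma\le B$ and $f_a\ge1/B$. If $M<\infty$, the law of $V$ given $T$ and $A=a$ has a density bounded by $M$.

**Condition 3** (Follow-up to the horizon). $S_a(L)>0$.

The basic model has $\gamma=0$ and $M=\infty$. For estimation, Condition 3 is needed only when $\gamma>\beta$. Unlike Qu et al., we do not assume that $(T,V)$ has a smooth joint density.

For given $\pi_a,F_a,S_a$, let $\mathcal P$ be the set of laws with these marginals that satisfy Conditions 1 and 2. Let $I=[b_L,b_U]\subset[0,1]$ have positive length, and let $\|\cdot\|_I$ be the supremum norm on $I$. Set
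$$\rho=\max(\beta,\gamma),\qquad \delta_n=(\log n/n)^{\beta/(2\beta+1)},\qquad p_H=\max(H,1/M).$$

We now define the estimator. Let $R_a(t)$ be the number at risk in arm $a$, and let $\widehat{\bar F}_a$ be the Kaplan–Meier estimator of $\bar F_a$. We estimate $E_a\psi=\mathbb E\{\psi(T,V)\mid A=a\}$ by
$$\widehat E_a\psi=\sum_{i:A_i=a,\ \Delta_i=1}\widehat\omega_i\,\psi(Y_i,V_i),\qquad \widehat\omega_i=\frac{\widehat{\bar F}_a(Y_i-)}{R_a(Y_i)}.$$
These are the weights $1/\{n_a\widehat S_a(Y_i)\}$ of Qu et al., where $n_a$ is the size of arm $a$ and $\widehat S_a$ is the Kaplan–Meier estimator of $S_a$.

For a bandwidth $H\in\{1,1/2,1/4,\dots\}$, divide $[0,1]$ into bins $W_j$ of length $H$. Let $\mathbf e_j(v)=(1,z,\dots,z^{\lceil\rho\rceil-1})^\top\mathbf 1(v\in W_j)$, where $z\in[0,1]$ is the relative position of $v$ in $W_j$.

If $\gamma\le\beta$, we use weighted least squares on each bin:
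$$\widehat\tau_a(v)=\mathbf e_j(v)^\top\{\widehat E_a(\mathbf e_j\mathbf e_j^\top)\}^{-1}\widehat E_a\{(t\wedge L)\mathbf e_j\},\qquad v\in W_j.$$

If $\gamma>\beta$, we use (1) with two bandwidths. Put
$$\widehat f_a(v)=\mathbf e_j(v)^\top\Big(\int\mathbf e_j\mathbf e_j^\top\Big)^{-1}\widehat E_a\mathbf e_j,\qquad v\in W_j.$$
Define $\widehat m_a$ in the same way from $\widehat E_a\{(L-t)^+\mathbf e_j\}$, using the smallest dyadic bandwidth $h\ge\delta_n^{1/\beta}$. Then set $\widehat\tau_a=L-\widehat m_a/\widehat f_a$.

In both cases $\widehat\tau_a$ is clipped to $[0,L]$ and set to zero where undefined, and $\widehat\tau=\widehat\tau_1-\widehat\tau_0$. When $M<\infty$, we omit failures with $\bar F_a(Y_i)\le2p_HH^\rho$ from $\widehat E_a$, except in $\widehat m_a$. When $M=\infty$, nothing is trimmed.

### 2.2 Minimax properties

For $0<u\le1$, let
$$t_a(u)=\inf\{t\ge0:\bar F_a(t)\le u\},\qquad G_a(u)=\pi_aS_a\{t_a(u)\},\qquad w_a(u)=\frac1{nG_a(u)}.$$
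Thus $w_a(u)\in[1/n,\infty]$ is the population weight of a failure at the upper $u$-quantile. It is nonincreasing in $u$.

Call a dyadic bandwidth $H$ *admissible* for a function $w$ if
$$\Psi(H;w):=\sup_{p_H\le p\le1}\ \frac1p\int_0^p\min\Big\{1,\ \frac{w(u)\log(ep/H)}{H^{\rho+1}}\Big\}\,du\ \le\ H^\rho.\tag{2}$$
The value $H=1$ is always admissible, and very small values are not. Let $H_n$ be the smallest bandwidth admissible for both $w_0$ and $w_1$, and put
$$r_n=\delta_n+H_n^\rho.$$

Below, $\alpha\in(0,1)$ is arbitrary. The positive constants $c$ and $D$ may depend on $\alpha,\beta,\gamma,B,L,I$ and the laws of $T\wedge L$. Where Condition 3 is used, they may also depend on $\pi_aS_a(L)$. They do not depend on $n$, $M$ or any other feature of $F_a$ and $S_a$.

**Theorem 1.** *Under Conditions 1 and 2,*
$$\inf_{\widetilde\tau}\ \sup_{P\in\mathcal P}P\big(\|\widetilde\tau-\tau\|_I\ge c\,r_n\big)\ge1/3.$$
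*The infimum is over all estimators, including those that use $\pi_a$, $F_a$ and $S_a$.*

**Theorem 2.** *Assume Conditions 1 and 2, and also Condition 3 if $\gamma>\beta$. With $H=H_n$,*
$$\sup_{P\in\mathcal P}P\big(\|\widehat\tau-\tau\|_{[0,1]}>D\,r_n\big)\le\alpha.$$

So $r_n$ is the minimax rate, including logarithmic factors. To interpret (2), suppose that the latest fraction $p$ of failures have marks concentrated in an interval of length about $p$. That interval contains $p/H$ bins. The average in (2) measures how much the mark density can be changed in one unknown bin, through those failures, without detection. Smoothness allows a change of order $H^\rho$.

**Corollary 1.** *Let $\pi_a,F_a,S_a$ and $M$ be fixed, and assume the conditions of Theorem 2.*

*(i) If $\gamma\le\beta$ and $M=\infty$, then $r_n=O(\delta_n)$ if and only if $S_a(T)\ge s_{\min}$ almost surely in both arms, for some $s_{\min}>0$.*

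*(ii) If $\gamma\le\beta$ and $M<\infty$, then $r_n=O(\delta_n)$ if and only if $\mathbb E\{1/S_a(T)\mid A=a\}<\infty$ in both arms.*

*(iii) For any $\gamma$ and $M$, $r_n\to0$ if and only if $S_a(T)>0$ almost surely in both arms.*

Under Condition 3, any loss relative to $\delta_n$ is caused by the missing marks. If the marks of subjects still at risk at $L$ were recorded, we could give those subjects artificial uncensored failure times after $L$. Positivity would then hold, and Theorem 2 would give the rate $\delta_n$.

### 2.3 Bandwidth selection

When $M=\infty$, the estimator depends on the unknown laws only through $H_n$. Let $Y_a^{\max}$ be the largest observed time in arm $a$. Put $\widehat u_a=\widehat{\bar F}_a(Y_a^{\max}-)$, with $\widehat u_a=1$ if the arm is empty.

Set $\widehat w_a(u)=\infty$ for $u\le\widehat u_a$. For $u>\widehat u_a$, set $\widehat w_a(u)=\widehat\omega_i$, where $i$ is the failure in arm $a$ with $\widehat{\bar F}_a(Y_i)<u\le\widehat{\bar F}_a(Y_i-)$. Let $\widehat H$ be the smallest bandwidth admissible for both $\widehat w_0$ and $\widehat w_1$.

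**Theorem 3.** *Let $M=\infty$ and assume the conditions of Theorem 2. For every $P\in\mathcal P$, with probability at least $1-\alpha$, we have $H_n/D\le\widehat H\le DH_n$, and the estimator with bandwidth $\widehat H$ satisfies $\|\widehat\tau-\tau\|_{[0,1]}\le Dr_n$.*

The rule does not use the marks. The order of the attainable accuracy can therefore be assessed before any mark is measured.

## 3 Testing for causal effects

Qu et al. consider the hypotheses $H_0^G:d_G(\tau)=0$ and $H_0^C:d_C(\tau)=0$, where
$$d_G(\tau)=\|\tau\|_I,\qquad d_C(\tau)=\inf_{z\in\mathbb R}\|\tau-z\|_I.$$
Write $\mu_a=\mathbb E(T\wedge L\mid A=a)$. The case $\mu_1=\mu_0$, in which a marginal analysis detects nothing, is the one that motivates their tests.

**Theorem 4.** *Assume the conditions of Theorem 2.*

*(i) For $d\in\{d_G,d_C\}$, the test that rejects when $d(\widehat\tau)>Dr_n$ has level $\alpha$ on $\mathcal P$. Its power is at least $1-\alpha$ whenever $d(\tau)>2Dr_n$.*

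*(ii) Every test of $H_0^C$ with level $\alpha$ on $\mathcal P$ has power at most $2\alpha$ at some $P\in\mathcal P$ with $d_C(\tau)\ge cr_n$. If $\mu_1=\mu_0$, the same holds for $H_0^G$ and $d_G$.*

*(iii) Assume Condition 3 and restrict $\mathcal P$ to laws with $f_1=f_0$. There is a level $\alpha$ test of $H_0^G$, using no follow-up after $L$, with power at least $1-\alpha$ whenever $d_G(\tau)>D\delta_n$. If $\mu_1=\mu_0$, the order $\delta_n$ cannot be improved.*

Under Condition 3, the extra difficulty of testing $H_0^G$ thus comes entirely from the possibility that treatment changes the mark distribution. The test in (iii) compares mark-specific incidence between the arms, in the spirit of Gilbert, McKeague and Sun (2008).

## 4 Examples

We begin with polynomially decaying observation probabilities.

**Corollary 2.** *Suppose that $G_a(u)\asymp u^\kappa$ on $(0,1]$ in both arms, for a fixed $\kappa>0$. Then $H_n^\rho$ has the following order.*

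| | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| $M=\infty$ | $n^{-\rho/(2\rho+1+\kappa)}$ | $(\log n/n)^{\rho/(2\rho+2)}$ | $n^{-\rho/\{(\rho+1)(\kappa+1)\}}$ |
| fixed $M<\infty$ | $(\log n/n)^{\rho/(2\rho+1)}$ | $(\log^2n/n)^{\rho/(2\rho+1)}$ | $(\log n/n)^{\rho/\{\rho(\kappa+1)+1\}}$ |

*Exponential times.* If $T$ and $C$ are exponential, then $\kappa$ is the ratio of the censoring hazard to the failure hazard. The censored fraction is $\kappa/(1+\kappa)$, so it enters the exponent. For $\gamma\le\beta=2$ and $M=\infty$, the minimax rates at 40%, 50% and 75% censoring are
$$n^{-6/17},\qquad(\log n/n)^{1/3},\qquad n^{-1/6},$$
for every horizon $L$. More generally, for $M=\infty$ and $\kappa\le1$, the rate $\delta_n$ is attainable exactly when $\gamma\ge(1+\kappa)\beta$.

*Extended follow-up of a subsample.* Suppose that Condition 3 holds, $\bar F_a(L)>0$, and $S_a(t)=s_n$ for all $t>L$, where $N=ns_n\to\infty$. Then $w_a\le1/(\pi_aN)$, with equality for $u<\bar F_a(L)$. Formula (2) gives
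$$r_n\asymp\delta_n+(\log N/N)^{\rho/(2\rho+1)}.$$
If $\gamma\le\beta$, attaining $\delta_n$ requires following a fixed fraction of the survivors to failure. If $\gamma>\beta$, a vanishing fraction suffices.

*Finite follow-up.* Suppose that a fraction $u_\infty$ of one arm fails after all follow-up has ended. Taking $p=1$ in (2) gives $r_n\ge u_\infty$ for every $n$. When $M=\infty$, taking $p=H$ gives the larger bound $r_n\ge u_\infty^{\rho/(\rho+1)}$.

This is the relevant regime for the AMP trial analyzed by Qu et al., which recorded 98 infections among 2,687 participants. In this regime no estimator of $\tau$ is uniformly consistent over $\mathcal P$. Theorem 4(iii) gives an assumption under which the global null can still be tested.

## 5 Conclusion

The accuracy attainable for a mark-specific restricted mean is determined by (2), which involves the censoring law over the whole range of failure times. In the basic model, positivity cannot be weakened without slowing the rate. Bounded dependence between mark and failure time, or a smoother mark density, allows it to be weakened by an exactly determined amount.

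We have not addressed sharp constants, practical critical values or adaptation to unknown smoothness. For finite $M$, our tuning uses the marginal laws. When $T\le L$, imposing smoothness on the whole joint density gives a smaller model, which our lower bound does not cover.

## Appendix

In arm $a$, the variable $U=\bar F_a(T)$ is uniform on $(0,1)$, and $T=t_a(U)$ almost surely.

### Proof of Theorem 1

For each of $r=\delta_n$ and $r=H_n^\rho$, we construct $P_0,\dots,P_k\in\mathcal P$ with three properties.

- (a) Under $P_0$, $\tau\equiv\mu_1-\mu_0$.
- (b) Under each $P_j$ with $j\ge1$, the function $\tau-(\mu_1-\mu_0)$ takes a value at least $cr$ and a value at most $-cr$ on $I$.
- (c) For the observed data, the total variation distance between $P_0^n$ and $k^{-1}\sum_{j=1}^kP_j^n$ is at most $\alpha$.

Given an estimator $\widetilde\tau$, reject $P_0$ when $\|\widetilde\tau-(\mu_1-\mu_0)\|_I\ge cr/2$. The two error probabilities sum to at least $1-\alpha$. With $\alpha=1/3$, the estimation error is therefore at least $cr/2$ with probability at least $1/3$ under one of these laws. Choosing the larger value of $r$ proves the theorem.

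*A bound for (c).* In one arm, let $V$ be uniform and independent of $T$. In the other arm $a$, let $V$ have density $q_j(v\mid u)$ given $U=u$ under $P_j$. The law of $(A,Y,\Delta)$ does not depend on $j$, and $\mathbb P(A=a,\Delta=1,U\in du)=G_a(u)\,du$.

If the differences $q_j-q_0$ have disjoint supports, the chi-square divergence of the mixture from $P_0^n$ is
$$k^{-2}\sum_{j=1}^k\{(1+\chi_j)^n-1\},\qquad \chi_j=\iint G_a(u)\frac{(q_j-q_0)^2}{q_0}\,dv\,du.$$
Suppose that, for some $\eta\in(0,1/8]$,
$$n\chi_j\le\eta\log(2ek)\quad\text{for all }j.\tag{A.1}$$
By convexity in $\eta$, the divergence is at most $\{(2ek)^\eta-1\}/k\le2e\eta$. Thus (c) holds when $\eta$ is small.

*Notation.* Put $x(u)=t_a(u)\wedge L$. This function is nonincreasing, with mean $\mu_a$ and, by Condition 1, variance $\sigma^2>0$.

Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\max\phi=-\min\phi=1$. For a scale $b\le1$, let
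$$\phi_j(v)=\phi\Big(\frac{v-b_L}{|I|\,b}-j+1\Big).$$
These functions have disjoint supports, $\int\phi_j^2\le b$, and $\|\phi_j\|_s\le Db^{-s}$ for $s\in\{\beta,\gamma\}$.

*The case $r=\delta_n$.* Take $b=\delta_n^{1/\beta}$, $k=\lfloor1/b\rfloor$, $q_0=1$, and
$$q_j(v\mid u)=1+\eta\,\delta_n\,\phi_j(v)\{x(u)-\mu_a\}/L.$$
Then $0\le q_j\le2$, $f_a\equiv1$ and $\tau_a=\mu_a+\eta\delta_n\sigma^2\phi_j/L$. For small $\eta$, these laws belong to $\mathcal P$ and satisfy (a) and (b).

Moreover, $n\chi_j\le\eta^2\log n$ and $\log(2ek)\ge\log(e/b)\ge(\log n)/(4\beta+2)$. Hence (A.1) holds for small $\eta$. All these laws have $f_1=f_0$.

*The case $r=H_n^\rho$.* The bandwidth $H=H_n/2$ is inadmissible for some arm $a$. So there is $p\in[p_H,1]$ such that, with $\ell=\log(ep/H)$,
$$\int_0^pg_*(u)\,du>pH^\rho,\qquad g_*(u)=\min\{1,\ell\,w_a(u)/H^{\rho+1}\}.$$
Choose $\varpi>0$, depending only on $L$ and the law of $T\wedge L$, so that $x(\varpi)>\mu_a$ and $\varpi(1+L^2/\sigma^2)\le1/2$. Since $g_*$ is nonincreasing, $\int_0^{\varpi p}g_*>\varpi pH^\rho$. Scaling down gives a function $g$ supported on $(0,\varpi p]$ with
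$$0\le g\le g_*,\qquad\int g=\varpi pH^\rho.$$

We first concentrate the marks of the latest failures while keeping $f_a$ and $\tau_a$ constant. Let $\zeta$ be $\mathbf 1_{(0,\varpi p]}$ minus its $L^2(0,1)$ projection on the span of $1$ and $x$. That projection is bounded by $\varpi p(1+L^2/\sigma^2)\le p/2$. Therefore
$$\int\zeta=\int\zeta x=0,\qquad \tfrac12\le\zeta\le\tfrac32\ \text{ on }(0,\varpi p],\qquad|\zeta|\le p/2\ \text{ elsewhere}.\tag{A.2}$$
The interval $J=[(1-p)b_L,(1-p)b_L+p]$ lies in $[0,1]$ and contains $[b_L,b_L+p|I|]$. Define
$$q_0(v\mid u)=1+\tfrac14\zeta(u)\{p^{-1}\mathbf 1_J(v)-1\}.$$
For $u\le\varpi p$ and $v\in J$, we have $1/(8p)\le q_0\le5/8+3/(8p)$. Elsewhere, $5/8\le q_0\le9/8$. By (A.2), $f_a\equiv1$ and $\tau_a\equiv\mu_a$, which gives (a).

Now take $b=H$ and $k=\lfloor p/H\rfloor$, so that $\phi_1,\dots,\phi_k$ are supported in $I\cap J$. Put
$$q_j(v\mid u)=q_0(v\mid u)+\eta\,p^{-1}g(u)\phi_j(v).$$
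Each $q_j$ is a conditional density. It is at most $5/8+1/(2p)\le M$, because $p\ge1/M$ and $M\ge2$. With $\theta=\eta\varpi H^\rho$ and $\bar x=\int xg/\int g\ge x(\varpi)$, we obtain
$$f_a=1+\theta\phi_j,\qquad\tau_a=\mu_a+(\bar x-\mu_a)\frac{\theta\phi_j}{1+\theta\phi_j}.$$
Both $\|\theta\phi_j\|_\beta$ and $\|\theta\phi_j\|_\gamma$ are at most $D\eta$. Hölder norms are submultiplicative up to a constant, so a geometric series gives $\|\tau_a-\mu_a\|_\beta\le D\eta$ for small $\eta$. Hence $P_j\in\mathcal P$, and (b) holds.

Finally, $nG_a\,g\le\ell/H^{\rho+1}$, so
$$n\chi_j\le\frac{8\eta^2H}{p}\int nG_a\,g^2\le\frac{8\eta^2\ell}{pH^\rho}\int g=8\eta^2\varpi\ell\le\eta\log(2ek).$$
This proves (A.1). ∎

*Remark.* If $\bar F_a(L)>0$, one may instead take $\varpi=\bar F_a(L)/2$ and $\zeta=\mathbf 1_{(0,\varpi p]}-(p/2)\mathbf 1_{(0,2\varpi]}$, which also satisfies (A.2). Marks of failures before $L$ are then uniform and independent of $T$ under every $P_j$. In that case the lower bound $H_n^\rho$ needs no roughness in $v$ of the joint law on $[0,L]\times[0,1]$.

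### Two lemmas on Kaplan–Meier integrals

Fix an arm and drop the index $a$. Let $y(t)=\pi\bar F(t)S(t)$. For $K\ge2$ and $u_*\in(0,1)$ with $w(u_*)<\infty$, put $t_*=t(u_*)$ and
$$\mathcal E=\{R(t)\ge ny(t)/2\ \text{ and }\ \widehat{\bar F}(t)\le K\bar F(t)\ \text{ for all }t\le t_*\}.$$

**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le4w(u_*)/u_*+1/K$. Let $u_1\ge u_*$, and let $\psi(t,v)$ satisfy $|\psi|\le1$ and vanish when $\bar F(t)\le u_1$. There is a random variable $Z$, equal on $\mathcal E$ to the untrimmed $\widehat E\psi-E\psi$, such that*
$$\mathbb E\cosh(\lambda Z)\le\exp\big[D_K\lambda^2E\{w(U)\psi^2\}\big],\qquad0\le\lambda\le1/w(u_1),$$
*where $D_K=10K^2e^{4K}$ and $\infty\cdot0=0$.*

*Proof.* The process $R(t)/\{ny(t)\}$ is a martingale with mean one. Its variance at $t_*$ is at most $1/\{ny(t_*)\}=w(u_*)/u_*$. The ratio $\widehat{\bar F}/\bar F$, stopped at $Y^{\max}$, is a nonnegative supermartingale starting at one (Gill, 1980, Section 3.2). The maximal inequalities for these two processes give the bound on $\mathbb P(\mathcal E^c)$.

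Let $Q(dv\mid t)$ be the law of $V$ given $T=t$. The point process of observed failures and marks has compensator $R(t)Q(dv\mid t)\,dF(t)/\bar F(t)$. Write $\widetilde N$ for the compensated process, and put $\widehat\omega(t)=\widehat{\bar F}(t-)/R(t)$. On $\mathcal E$,
$$\widehat E\psi=\int\widehat\omega\,\psi\,d\widetilde N+\iint\frac{\widehat{\bar F}(t-)}{\bar F(t)}\,\psi(t,v)\,Q(dv\mid t)\,dF(t).$$
For $t\le t_*$, Duhamel's equation reads
$$\frac{\widehat{\bar F}(t)}{\bar F(t)}=1-\int_0^t\frac{\widehat\omega(s)}{\bar F(s)}\,\widetilde N(ds,[0,1]).$$
Substitution and Fubini's theorem give
$$\widehat E\psi-E\psi=\int\widehat\omega(s)\{\psi(s,v)-\psi^*(s)\}\,\widetilde N(ds,dv),\qquad\psi^*(s)=E(\psi\mid T>s).$$
The integrand vanishes for $s\ge t(u_1)$.

Define $Z$ by inserting the predictable indicator of $\{R(s)\ge ny(s)/2,\ \widehat{\bar F}(s-)\le K\bar F(s)\}$ into this integral. On that set, $\widehat\omega(s)\le2K/\{n\pi S(s)\}$. The resulting martingale has jumps bounded by $4Kw(u_1)$. Its predictable variation is at most $2K^2E\{w(U)(\psi-\psi^*)^2\}$.

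Since $w$ is nonincreasing,
$$\sqrt{w(u)}\,|\psi^*\{t(u)\}|\le\frac1u\int_0^u\sqrt{w(z)}\,|E(\psi\mid U=z)|\,dz.$$
Hardy's inequality and Jensen's inequality give $E\{w(U)\psi^{*2}\}\le4E\{w(U)\psi^2\}$. The predictable variation is therefore at most $20K^2E\{w(U)\psi^2\}$.

A martingale starting at zero, with jumps bounded by $b$ and predictable variation at most $\nu$, satisfies $\mathbb Ee^{\pm\lambda Z}\le\exp(\lambda^2\nu e^{\lambda b}/2)$ (Shorack and Wellner, 1986, Appendix B). This proves the claim. ∎

**Lemma 2.** *Let $H$ be admissible for $w$, and let $|\psi_j(t,v)|\le\mathbf 1(v\in W_j)$ for each bin. With $\widehat E$ trimmed as in Section 2.1,*
$$\mathbb P\Big(\max_j|\widehat E\psi_j-E\psi_j|>DH^{\rho+1}\Big)\le\alpha,$$
*where $D$ depends only on $\alpha$, $\rho$ and $B$.*

*Proof.* Take $K=9/\alpha$. Each error is at most 2, so we may assume that $H$ is small enough that $KH^\rho\log(e/H)\le1$. Put
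$$\epsilon=H^{\rho+1},\quad\ell(k)=\log(ek),\quad k_1=p_H/H,\quad\ell_1=\ell(k_1),\quad u_0=2k_1\epsilon.$$
The functions $b_j(u)=\mathbb P(V\in W_j\mid U=u)$ satisfy
$$b_j\le1/k_1,\qquad\sum_jb_j=1,\qquad\int_0^1b_j\le BH.$$

Admissibility says that
$$\int_0^{kH}\min\{1,\ell(k)w(u)/\epsilon\}\,du\le k\epsilon\quad\text{for all real }k\in[k_1,1/H].$$
Since $w$ is nonincreasing and $u_0\le p_H$, it follows that
$$w(u_0)\le\frac{\epsilon}{2\ell_1},\qquad w(kH)\le\frac{\epsilon H^\rho}{\ell(k)}.\tag{A.3}$$
Thus the minimum equals its second argument on $(u_0,p_H]$ when $k=k_1$, and on $(p_H,kH]$ for every $k$. Consequently,
$$\int_{u_0}^{p_H}w\le\frac{k_1\epsilon^2}{\ell_1},\qquad\int_{p_H}^{kH}w\le\frac{k\epsilon^2}{\ell(k)}.\tag{A.4}$$

Apply Lemma 1 with $u_*=\max(u_0,K\epsilon)\le p_H$. By (A.3), $\mathbb P(\mathcal E^c)\le3/K=\alpha/3$. Split each $\psi_j$ into three parts according to the value of $u=\bar F(t)$.

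*The part $u\le u_*$.* Its expectation is at most $u_*/k_1\le K\epsilon$ in absolute value. If $M<\infty$ and $u_*=u_0$, its estimate is zero by trimming. Otherwise $u_*=K\epsilon$, and on $\mathcal E$ its estimate is bounded by $\widehat{\bar F}(t_*-)\le K^2\epsilon$.

*The part $u_*<u\le p_H$.* Let $Z_j$ be given by Lemma 1, and take $\lambda=\ell_1/\epsilon\le1/w(u_*)$. By (A.4), the numbers $a_j=\lambda^2\int_{u_*}^{p_H}wb_j$ satisfy $a_j\le\ell_1$ and $\sum_ja_j\le k_1\ell_1$. Markov's inequality and convexity give
$$\sum_j\mathbb P(|Z_j|>z\epsilon)\le\frac{\sum_j(e^{D_Ka_j}-1)}{\cosh(z\ell_1)-1}\le\frac{k_1e^{D_K\ell_1}}{\cosh(z\ell_1)-1}.$$
Since $k_1\le e^{\ell_1}$ and $\ell_1\ge1$, this is at most $\alpha/3$ for some $z$ depending only on $\alpha$.

*The part $u>p_H$.* Relabel the bins so that $\sigma_j^2=\int_{p_H}^1wb_j$ is nonincreasing in $j$. For $j\le k_1$, (A.3) gives $\sigma_j^2\le BHw(p_H)\le B\epsilon^2/\ell(j)$. For $j>k_1$, (A.3) and (A.4) give
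$$j\sigma_j^2\le\int_{p_H}^1w\sum_{i\le j}b_i\le\int_{p_H}^{jH}w+BjH\,w(jH)\le\frac{(1+B)j\epsilon^2}{\ell(j)}.$$
For bin $j$, apply Lemma 1 with $u_1=p_H$ and $\lambda=\ell(j)/\epsilon\le1/w(p_H)$. Then
$$\sum_j\mathbb P(|Z_j|>z\epsilon)\le2\sum_{j\ge1}(ej)^{D_K(1+B)-z}.$$
This is at most $\alpha/3$ for some $z$ depending only on $\alpha$ and $B$. Adding the three parts proves the lemma. ∎

*Extension to other bins.* Lemma 2 also holds for disjoint intervals of a common length in $[H/\Lambda,\Lambda H]$, with $D$ depending on $\Lambda$. Each interval meets at most $\Lambda+2$ bins, and each bin meets at most $\Lambda+2$ intervals. Cutting the functions along the bins therefore gives a bounded number of families to which the lemma applies.

### Proof of Theorem 2

The estimates are clipped, so we may assume that $r_n$ is smaller than any given constant. We apply Lemma 2 a bounded number of times and divide $\alpha$ accordingly.

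Suppose first that $\gamma\le\beta$. By Lemma 2, all entries of $H^{-1}\widehat E_a(\mathbf e_j\mathbf e_j^\top)$ and $H^{-1}\widehat E_a\{(t\wedge L)\mathbf e_j\}$ are within $DH^\beta$ of their population values. Since $1/B\le f_a\le B$, the eigenvalues of $H^{-1}E_a(\mathbf e_j\mathbf e_j^\top)$ are bounded above and away from zero. Hence $\widehat\tau_a$ is within $DH^\beta$ of the $L^2(f_a)$ projection of $\tau_a$ on piecewise polynomials. This projection is bounded in sup-norm and reproduces polynomials. By Taylor's theorem, it is within $DH^\beta$ of $\tau_a$.

Suppose next that $\gamma>\beta$. Lemma 2 and Taylor's theorem give $\|\widehat f_a-f_a\|_\infty\le DH^\gamma$. For the numerator, replace $C$ by $\infty$ whenever $C\ge L$. This leaves $\widehat m_a$ unchanged and makes $w_a\le1/\{n\pi_aS_a(L)\}$. A bandwidth within a bounded factor of $h$ is then admissible, with $(\rho,M)$ replaced by $(\beta,\infty)$. By the extension of Lemma 2, with the required probability,
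$$\max_j\big|(\widehat E_a-E_a)\{(L-t)^+\mathbf e_j\}\big|\le Dh^{\beta+1}\tag{A.5}$$
for bins of length comparable to $h$. Since $m_a=f_a(L-\tau_a)$ satisfies $\|m_a\|_\beta\le D$, we get $\|\widehat m_a-m_a\|_\infty\le D\delta_n$. The result follows from (1) and $f_a\ge1/B$. ∎

### Proof of Theorem 3

*Comparing the weights.* Fix an arm. For large $K$ depending only on $\alpha$, with probability at least $1-\alpha/8$,
$$\frac1K\le\frac{\widehat{\bar F}(t-)}{\bar F(t)}\le K,\qquad\frac1K\le\frac{R(t)}{ny(t)}\le K\qquad\text{whenever }R(t)>0.\tag{A.6}$$
Both upper bounds follow from the maximal inequality for the nonnegative supermartingales used in Lemma 1.

For the lower bound on $R$, let $\Gamma_n$ be the uniform empirical distribution function. The process $R(t)$ has the law of $n\Gamma_n\{y(t)\}$. Wellner (1978) shows that $\Gamma_n(z)\ge z/K$ wherever $\Gamma_n(z)>0$, with probability at least $1-eKe^{-K}$.

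For the remaining bound, use $\widehat{\bar F}(t-)=R(t)/\{n_a\widehat S(t)\}$. The ratio $n_a/(n\pi)$ is bounded in probability by Markov's inequality. The ratio $\widehat S/S$ is bounded in probability up to $Y^{\max}$ by Gill's supermartingale bound for the censoring distribution. Enlarging $K$ gives (A.6).

For $u>\widehat u$, the failure $i$ that defines $\widehat w(u)$ has $R(Y_i)\ge2$. Hence $u\le\widehat{\bar F}(Y_i-)<2u$. By (A.6), $\bar F(Y_i)\in[u/K,2Ku]$, and $\widehat\omega_i$ is within a factor $K^2$ of $w\{\bar F(Y_i)\}$. Thus, for any $K'\ge2K^2$,
$$\widehat w(u)\le K'w(u/K')\ \ (u>\widehat u),\qquad w(u)\le K'\widehat w(u/K')\ \ (0<u\le1).\tag{A.7}$$

We can also ensure $\widehat u\le K'H_n^{\rho+1}$ with probability at least $1-\alpha/8$. If $H_n$ is not small, this holds after enlarging $K'$. Otherwise, use the event $\mathcal E$ from the proof of Lemma 2, where now $u_*=KH_n^{\rho+1}$. On that event $Y^{\max}\ge t_*$, so $\widehat u\le K^2H_n^{\rho+1}$.

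*Comparing the bandwidths.* Suppose that $H$ is admissible for $w''$, and that $w'(u)\le K'w''(u/K')$ for $u>K'H^{\rho+1}$. Let $\Lambda$ be a power of two with $\Lambda^\rho\ge2K'$. If $\Lambda H\le1$, split the integral in (2) at $K'H^{\rho+1}$ and change variables. This gives
$$\Psi(\Lambda H;w')\le K'H^\rho+K'\Psi(H;w'')\le(\Lambda H)^\rho.$$
Hence $\min(1,\Lambda H)$ is admissible for $w'$.

Apply this to both inequalities in (A.7), in both arms. We obtain $H_n/\Lambda\le\widehat H\le\Lambda H_n$ with probability at least $1-\alpha/2$. This range contains a bounded number of dyadic bandwidths. By the extension of Lemma 2, the proof of Theorem 2 applies to each of them, and a union bound completes the proof. ∎

### Proof of Theorem 4

Part (i) follows from Theorem 2, since $|d(\widehat\tau)-d(\tau)|\le\|\widehat\tau-\tau\|_I$. Part (ii) follows from properties (a)–(c) in the proof of Theorem 1. The construction for $r=\delta_n$ has $f_1=f_0$, so it also gives the lower bound in (iii).

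For the upper bound in (iii), divide $I$ into bins of length $|I|h$ and define $\mathbf e_j$ on them as before. With $f=f_1=f_0$, put
$$\mathbf z_j=h^{-1}(E_0-E_1)\{(L-t)^+\mathbf e_j\}=h^{-1}\int\tau f\,\mathbf e_j.$$
Let $\widehat{\mathbf z}_j$ be its untrimmed estimate. The proof of (A.5) did not use $\gamma>\beta$. Hence $\max_j|\widehat{\mathbf z}_j-\mathbf z_j|\le D_1\delta_n$ with probability at least $1-\alpha$, for a constant $D_1$.

Reject when $\max_j|\widehat{\mathbf z}_j|>D_1\delta_n$. Under $H_0^G$ every $\mathbf z_j$ vanishes, so the test has level $\alpha$. The projection argument in the proof of Theorem 2 gives $\|\tau\|_I\le D_2(\max_j|\mathbf z_j|+\delta_n)$ for a constant $D_2$. The power is therefore at least $1-\alpha$ when $\|\tau\|_I>D_2(2D_1+1)\delta_n$. ∎

### Proof of Corollary 1

Under the stated condition in (i) or (ii), $\Psi(H;w_a)$ is at most a constant times $\log(e/H)/(nH^{\beta+1})$. Hence $H_n^\beta=O(\delta_n)$.

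Conversely, suppose that $H=H_n$ satisfies $H^\beta=O(\delta_n)$. Then $\log(1/H)/(nH^{2\beta+1})\ge c_0>0$ for large $n$.

For (i), take $p=H^{1/2}$ in (2). Monotonicity gives $w_a(p)\log(ep/H)\le H^{2\beta+1}$, so $G_a(H^{1/2})\ge c_0/2$. Letting $n\to\infty$ shows that $G_a(0+)>0$.

For (ii), take $p=1$. This gives $\int_0^1\min\{H^{-\beta},c_0/G_a(u)\}\,du\le1$. By monotone convergence, $\int_0^11/G_a<\infty$.

For (iii), if $G_a>0$ on $(0,1]$ in both arms, dominated convergence gives $\Psi(H;w_a)\to0$ for each fixed $H$. Thus $H_n\to0$. If instead some $G_a$ vanishes on $(0,u_\infty)$, taking $p=1$ gives $H_n^\rho\ge u_\infty$. ∎

### Proof of Corollary 2

Substituting $u=pz$ in (2) gives $\Psi(H;w_a)\asymp\Phi(\xi)$, where
$$\Phi(\xi)=\int_0^1\min(1,\xi z^{-\kappa})\,dz,\qquad \xi=\frac1{nH^{\rho+1}}\sup_{p_H\le p\le1}\frac{\log(ep/H)}{p^\kappa}.$$
The supremum has order $H^{-\kappa}$ when $M=\infty$, and order $\log(e/H)$ for fixed finite $M$. For $\xi\le1$, $\Phi(\xi)$ has order $\xi$, $\xi\log(e/\xi)$ or $\xi^{1/\kappa}$, according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. Solving $\Phi(\xi)\asymp H^\rho$ gives the table. ∎
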